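# Goodness-of-Fit Testing under Mutual Information Privacy: Optimal Rates for Every Finite Source and Every Leakage Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness-of-fit test decides whether data follow a given distribution $\mathbf p$ on a finite alphabet or a distribution at total variation distance at least $\alpha$ from it. Suppose that each of $n$ respondents holds one sample, and that the public transcript may carry at most $\epsilon$ nats of mutual information about each sample, whatever the true source. For constant error probability, we determine the smallest detectable $\alpha$, up to absolute constants, for every $\mathbf p$, $n$ and $\epsilon$. The converse covers fully interactive protocols. It is matched by a public-coin protocol in which each respondent speaks at most once. For $M$ symbols and $\alpha$ below an absolute constant, the worst-case sample complexity is of order $\alpha^{-2}\big(\sqrt M+\sqrt{M\log M/\epsilon}+(\log M)/\epsilon\big)$. In the high privacy limit, a uniform source can therefore be tested with total leakage of order $(\log M)/\alpha^2$. Small perturbations of a perfectly private mechanism, on which Euclidean approximations are based, need at least order $M/\alpha^2$.

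## I. INTRODUCTION

A survey is often run to check a claim about a population, such as a published distribution of incomes. The analyst knows the claim but does not know how it might fail, so the alternative hypothesis is composite. If the respondents do not trust the analyst, they must randomize their answers. How much do they have to reveal for the claim to be tested, and how many of them must take part?

Liao, Sankar, Tan and Calmon [1] posed this utility-privacy tradeoff for two known sources, with mutual information as the leakage. They considered one memoryless mechanism, and solved a Euclidean approximation in which that mechanism is a small perturbation of a perfectly private one. They left tests with partial knowledge of the sources, and other privacy regimes, for future work.

This paper solves the tradeoff, up to absolute constants and at constant error probability, for a known null source against all alternatives that are far from it in total variation. The result covers every null on a finite alphabet, every sample size and every leakage budget. Protocols may use public randomness and may return to a respondent any number of times.

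The smallest detectable distance is governed by three quantities. The first is the classical non-private rate. The second describes a regime of medium privacy, in which the number of respondents grows only as $\epsilon^{-1/2}$. The third governs the high privacy limit. There, for small $\alpha$, the total leakage is at most of order $(H(\mathbf p)+1)/\alpha^2$, however large the alphabet is.

**Related work**: The Euclidean analysis of [1] was extended to finitely many known sources in [2]. Braverman *et al.* [3] and Barnes and Özgür [4] bound statistical distances and Fisher information by mutual information. Kazemi and Jog [5] study the information complexity of testing two simple hypotheses in the broadcast model, and determine it for coins. Without privacy, goodness-of-fit rates are due to Paninski [6] for the uniform null, and to Valiant and Valiant [7] for a general null; see also [8].

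Acharya *et al.* [9], [10] prove lower bounds for uniformity testing under general constraints on each channel. Together with Lemma 2 below, the bound in [10] gives our medium privacy term for the uniform null when each respondent speaks once and every channel used meets the budget. It does not cover repeated visits, budgets that hold on average over transcripts, or general nulls. Diakonikolas *et al.* [11] prove related bounds on total communication for one-pass protocols. Berrett and Butucea [12] study rates that depend on the null under local differential privacy.

Our proofs use the paired perturbations of [6] and the rectangle property of protocols [13]. As in [10], we control testing through what is learned about the perturbation. Querying random symbols at several accuracies is a form of Levin's work investment strategy, and similar schemes appear in [14], [15]. The main new steps are a second-order converse for interactive protocols with bounded leakage (Lemmas 4 and 5), and one randomized design that matches it in all regimes.

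## II. NOTATION

Distributions are bold row vectors. A mechanism is a stochastic matrix $\mathbf W$, with output distribution $\mathbf p\mathbf W$ and leakage $I(\mathbf p,\mathbf W)$. We write $D$ for relative entropy, $H$ for entropy, and $d_{\rm TV}(\mathbf p,\mathbf q)=\frac12\|\mathbf p-\mathbf q\|_1$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We put
$$\psi(\mu,w)=\mu\log\frac{\mu}{w}-\mu+w\ \ge\ \frac{(\mu-w)^2}{2\max\{\mu,w\}},\tag{1}$$
where the inequality is Taylor's theorem. Note that $D(\mathbf q\|\mathbf p)=\sum_x\psi(q_x,p_x)$.

## III. SYSTEM MODEL

The null source $\mathbf p$ has alphabet $\{1,\dots,M\}$, $M\ge2$, ordered so that $p_1\ge\dots\ge p_M>0$. Let $h_x=\log(e/p_x)$. Respondent $i\in\{1,\dots,n\}$ holds $X_i$, and the $X_i$ are i.i.d. from an unknown source $\mathbf q$ on the same alphabet.

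A *protocol* starts with a public random variable that is independent of the data, and runs for an arbitrary finite number of rounds. In each round the public history selects a speaker. The speaker posts a message from a countable set, drawn from a law that depends on the history and on the speaker's sample. Let $\Pi_t$ be the history after $t$ rounds, including the public randomness, and let $\Pi$ be the final transcript. Applying one matrix $\mathbf W$ to every sample, as in [1], is a special case.

As in [1], leakage is bounded under every source under consideration. A protocol is *$\epsilon$-private* if
$$I_{\mathbf q}(X_i;\Pi)\le\epsilon\qquad\text{for all } i \text{ and all }\mathbf q.\tag{2}$$
It is an *$\alpha$-test* if some decision based on $\Pi$ accepts with probability at least $2/3$ when $\mathbf q=\mathbf p$, and rejects with probability at least $2/3$ whenever $d_{\rm TV}(\mathbf q,\mathbf p)\ge\alpha$. The utility-privacy tradeoff is
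$$\alpha^*(\mathbf p,n,\epsilon)=\inf\{\alpha:\ \text{an $\epsilon$-private $\alpha$-test with $n$ respondents exists}\}\le1 .$$
We write $n^*(\mathbf p,\alpha,\epsilon)$ for the least $n$ that admits such a test, and $L=n\epsilon$ for the total leakage budget.

## IV. MAIN RESULTS

We first state the tradeoff and two consequences. We then bound the performance of perturbative mechanisms. The last result gives an asymptotically sharp constant for the error exponent.

Define three profiles,
$$\delta_{0,x}=\min\Big\{1,\Big(\frac1{n^2\rho_0\,p_x}\Big)^{1/3}\Big\},\quad
\delta_{1,x}=\min\Big\{1,\Big(\frac{h_x}{nL\,p_x}\Big)^{1/4}\Big\},\quad
\delta_{2,x}=\min\Big\{1,\Big(\frac{h_x}{L}\Big)^{1/2}\Big\},$$
and three radii,
$$\rho_0=\frac1n+\sum_{x\ge2}p_x\delta_{0,x},\qquad \rho_1=\sum_{x\ge2}p_x\delta_{1,x},\qquad \rho_2=\sum_{x\ge2}p_x\delta_{2,x}.\tag{3}$$
The equation for $\rho_0$ has a unique positive solution, because its right side is continuous, bounded and nonincreasing in $\rho_0$.

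**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $\mathbf p$, every $n\ge1$ and every $\epsilon>0$,*
$$c\big(\rho_0+\rho_1+\rho_2+e^{-CL}\big)\ \le\ \alpha^*(\mathbf p,n,\epsilon)\ \le\ C\big(\rho_0+\rho_1+\rho_2+e^{-cL}\big).\tag{4}$$
*The upper bound is attained by a public-coin protocol in which each respondent speaks at most once. The lower bound $c(\rho_0+\rho_1+\rho_2)$ holds even if (2) is required only for $\mathbf q=\mathbf p$.*

*Remark 1.* The exponential terms matter only for nearly deterministic sources. If $p_1\le1/2$, then $\rho_2\ge\frac12\min\{1,L^{-1/2}\}$, and $\alpha^*\asymp\rho_0+\rho_1+\rho_2$. For any fixed $\mathbf p,\epsilon$ and all large $n$, (4) reads
$$\alpha^*\asymp\frac1{\sqrt n}\bigg[\Big(\sum_{x\ge2}p_x^{2/3}\Big)^{3/4}+\frac1{\epsilon^{1/4}}\sum_{x\ge2}p_x^{3/4}h_x^{1/4}+\frac1{\epsilon^{1/2}}\sum_{x\ge2}p_xh_x^{1/2}\bigg].$$
The first term is the known non-private rate [7], [8]. The other two are the cost of privacy.

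Let
$$S=S(\mathbf p)=\sum_{x\ge2}p_x\sqrt{h_x}.$$
By Jensen's inequality, $S^2\le H(\mathbf p)+1$.

**Corollary 1.**

1. *For $\alpha$ below an absolute constant and every $\epsilon>0$,*
$$\max_{\mathbf p}\,n^*(\mathbf p,\alpha,\epsilon)\asymp\frac1{\alpha^2}\Big(\sqrt M+\sqrt{\frac{M\log M}{\epsilon}}+\frac{\log M}{\epsilon}\Big),$$
*and the uniform source attains this order.*
2. *Fix $\mathbf p$. If $\alpha$ is small enough in terms of $\mathbf p$, and $\epsilon$ is small enough in terms of $\mathbf p$ and $\alpha$, then $\epsilon\,n^*(\mathbf p,\alpha,\epsilon)\asymp S^2/\alpha^2$.*

**Proposition 1.** *Consider an $\epsilon$-private $\alpha$-test whose posteriors under the null satisfy $\Pr(X_i=x\mid\Pi)\le Kp_x$ for all $i$ and $x$. Then*
$$\alpha\ \ge\ c\sum_{x\ge2}p_x\min\{1,(KLp_x)^{-1/2}\}.$$

*Remark 2.* If the entries of a perfectly private mechanism are changed by a relative amount at most $r<1$, as in [1], the hypothesis holds with $K=(1+r)/(1-r)$. For the uniform source and small $\alpha$, Proposition 1 requires $L\ge cM/(K\alpha^2)$, while the optimum in the high privacy limit is of order $(\log M)/\alpha^2$.

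The analogue of the objective of [1] for a composite alternative, with leakage bounded under the null, is
$$E(\mathbf p,\alpha,\epsilon)=\sup_{\mathbf W:\,I(\mathbf p,\mathbf W)\le\epsilon}\ \ \inf_{\mathbf q:\,d_{\rm TV}(\mathbf q,\mathbf p)\ge\alpha}D(\mathbf p\mathbf W\|\mathbf q\mathbf W).$$

**Theorem 2.** *Let $0<\epsilon\le1$, and suppose that $\gamma=1-(2+\log(4h_1))/h_1$ is positive. Then*
$$\frac{2}{(S+1)^2}\le\liminf_{\alpha\to0}\frac{E(\mathbf p,\alpha,\epsilon)}{\epsilon\alpha^2}\le\limsup_{\alpha\to0}\frac{E(\mathbf p,\alpha,\epsilon)}{\epsilon\alpha^2}\le\frac2{\gamma S^2}.$$
*The ratio of the outer bounds tends to one as $p_1\to0$. The lower bound is attained by the mechanism that reveals symbol $x$ with probability $\epsilon/((S+1)\sqrt{h_x})$ and erases it otherwise.*

*Remark 3.* This mechanism protects rare symbols more than common ones, in qualitative agreement with [1]. The disclosure probability is inversely proportional to the square root of $\log(e/p_x)$.

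## V. PROOFS OF THE MAIN RESULTS

We begin with the standard rectangle property.

**Lemma 1.** *Let the respondents hold i.i.d. inputs $\xi_i$ from a finite set, and let $P$ and $\mathbb E$ denote the resulting law and expectation.*

(a) *Given $\Pi_t$, the inputs are independent, and in each round only the speaker's posterior changes. In particular, $I(\xi^n;\Pi)=\sum_iI(\xi_i;\Pi)$.*

(b) *Suppose instead that the inputs are independent and $\xi_i$ has density $f_i$ with respect to its original law. Then the law of $\Pi_t$ has density $\prod_i\mathbb E[f_i(\xi_i)\mid\Pi_t]$ with respect to $P$. This product is a $P$-martingale with mean one.*

*Proof.* Given the public randomness, the probability of a sequence of messages is $\prod_i\phi_i(\xi_i)$, where $\phi_i$ is the product of the kernels used by respondent $i$. Bayes' rule gives (a) and the density in (b). A density process is a martingale. ∎

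### A. Related Lemmas

**Lemma 2.** *Let $0<w\le1$, $h=\log(2e/w)$, $|\nu|\le\mu\le1$ and $d=\psi(\mu,w)+\nu^2/(2\mu)$, with $0/0=0$. Then*
$$h\big((\mu-w)^2+\nu^2\big)\le30\,d.$$

*Proof.* We have $wh\le2$. If $\mu\le15/h$, then $\max\{\mu,w\}\le15/h$, and (1) gives the claim. Otherwise $\mu>w$ and
$$\log(\mu/w)-1\ge h-\log h+\log7.5-2\ge h/2 .$$
Hence $d\ge\mu h/2$, while $(\mu-w)^2+\nu^2\le2\mu$. ∎

**Lemma 3.** *In Lemma 1(b), let $Q$ be the new law of $\Pi$, let $r_i=\mathbb E[f_i(\xi_i)\mid\Pi]$, and let $V=\sum_i\mathbb E(r_i-1)^2$. Then $d_{\rm TV}(P,Q)\le\sqrt V+4V$.*

*Proof.* We have
$$\Big(1-\prod_ir_i\Big)_+\le\Big|\sum_i(r_i-1)\Big|+4\sum_i(r_i-1)^2 .$$
This is immediate if some $r_i<1/2$. Otherwise it follows from $1-y\le-\log y$ and
$$-\log r\le-(r-1)+(r-1)^2\qquad(r\ge1/2).\tag{5}$$
Lemma 1(b) gives $\mathbb Er_i=\mathbb Er_ir_l=1$ for $i\ne l$, so $\mathbb E(\sum_i(r_i-1))^2=V$. Taking expectations proves the lemma. ∎

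*The perturbed sources.* For $1\le j\le\lfloor M/2\rfloor$ let $w_j=2p_{2j}$, and let $w_0=1-\sum_{j\ge1}w_j$. Draw $J$ with probabilities $w_j$, and an independent uniform sign $\sigma$. If $J=j\ge1$, set $X=2j$ when $\sigma=1$ and $X=2j-1$ when $\sigma=-1$. If $J=0$, draw $X$ from the remaining mass of $\mathbf p$, normalized. Then $X\sim\mathbf p$. We regard $\xi_i=(J_i,\sigma_i,X_i)$ as the input of respondent $i$. The protocol uses only $X_i$, so the leakage is unchanged. From now on, sums over $j$ exclude $j=0$.

Given amplitudes $\theta_j\in[0,1/4]$ and signs $z_j$, tilt the law of $\xi$ by the density $1+\theta_Jz_J\sigma$, taken to be $1$ when $J=0$. The resulting source $\mathbf q_z$ is at distance $\sum_jp_{2j}\theta_j$ from $\mathbf p$. Let $\bar Q$ be the law of $\Pi$ under $\mathbf q_z$, averaged over uniform $z$. If $d_{\rm TV}(P,\bar Q)<1/3$ for every $\epsilon$-private protocol, then
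$$\alpha^*\ge\sum_jp_{2j}\theta_j.\tag{6}$$
For $k=0,1,2$, the product $p_x\delta_{k,x}$ is a nondecreasing function of $p_x$. Therefore
$$\sum_jp_{2j}\delta_{k,2j}\ge\frac12\sum_{x\ge2}p_x\delta_{k,x}.\tag{7}$$

Under the null, put
$$\mu_{ij}=P(J_i=j\mid\Pi),\qquad \nu_{ij}=\mathbb E[\sigma_i1\{J_i=j\}\mid\Pi],\qquad d_{ij}=\psi(\mu_{ij},w_j)+\frac{\nu_{ij}^2}{2\mu_{ij}}.$$
A superscript $t$ means that $\Pi_t$ replaces $\Pi$. By the chain rule and Pinsker's inequality, $\sum_jd_{ij}$ is at most the relative entropy between the posterior and the prior of $(J_i,\sigma_i)$. Together with Lemma 2, this gives
$$\sum_{i,j}\mathbb Ed_{ij}\le L,\qquad h_{2j}\nu_{ij}^2\le30\,d_{ij}.\tag{8}$$
By Lemma 1, the density of $\bar Q$ is
$$\Lambda=\mathbb E_z\prod_ir_i(z),\qquad r_i(z)=1+\sum_j\theta_jz_j\nu_{ij}\in[\tfrac34,\tfrac54].$$
Averaging Lemma 3 over $z$ yields
$$d_{\rm TV}(P,\bar Q)\le\sqrt{\bar V}+4\bar V,\qquad\bar V=\sum_{i,j}\theta_j^2\,\mathbb E\nu_{ij}^2.\tag{9}$$

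The bound (9) would remain valid if $z$ were disclosed after the protocol ends. The next lemma uses the fact that it is not disclosed, so that evidence must come from pairs of respondents.

**Lemma 4.** *If $\Lambda\le B$ almost surely, then*
$$\mathbb E(\Lambda-1)^2\le13B^2\sum_j\theta_j^4\sum_{i\ne l}\mathbb E[\mu_{ij}\nu_{lj}^2].$$

*Proof.* Let $F_i(z)=\prod_{l\ne i}r_l(z)$, $\Lambda_i=\mathbb E_zF_i(z)$ and $G_{ij}=\mathbb E_z[z_jF_i(z)]$. Note that $\Lambda_i\le4B/3$.

By Lemma 1, $\Lambda^t-\Lambda_i^t$ is a martingale that starts at zero. When $i$ speaks, $\Lambda_i^t$ does not move, so this martingale has the same increment as $\Lambda^t$. Summing squared increments according to the speaker gives
$$\mathbb E(\Lambda-1)^2\le\sum_i\mathbb E(\Lambda-\Lambda_i)^2=\sum_i\mathbb E\Big(\sum_j\theta_j\nu_{ij}G_{ij}\Big)^2\le\sum_{i,j}\theta_j^2\,\mathbb E[\mu_{ij}G_{ij}^2].\tag{10}$$
The last step is Cauchy–Schwarz, with $|\nu_{ij}|\le\mu_{ij}$ and $\sum_j\mu_{ij}\le1$.

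Fix $i,j$, and let $z'$ be $z$ with coordinate $j$ flipped. Then $G_{ij}=\frac12\mathbb E_z[z_j(F_i(z)-F_i(z'))]$. Factoring the difference and applying Cauchy–Schwarz gives
$$G_{ij}^2\le\Lambda_i\,\mathbb E_z\big(\sqrt{F_i(z)}-\sqrt{F_i(z')}\big)^2.\tag{11}$$

Let $Q_z$ be the law of $\Pi$ when $\xi_i$ has its null law conditioned on $J_i=j$, and all other inputs are tilted by $z$. Its density is $(\mu_{ij}/w_j)F_i(z)$. For $l\ne i$, the ratio $u_l=r_l(z')/r_l(z)$ has mean one under $Q_z$, by Lemma 1(b). Also $u_l\ge3/5$ and $|u_l-1|\le\frac83\theta_j|\nu_{lj}|$. The squared Hellinger distance is at most the relative entropy, so (5) gives
$$\mathbb E\Big[\frac{\mu_{ij}}{w_j}\big(\sqrt{F_i(z)}-\sqrt{F_i(z')}\big)^2\Big]\le D(Q_z\|Q_{z'})=\sum_{l\ne i}\mathbb E_{Q_z}[-\log u_l]\le\frac{64}9\theta_j^2\sum_{l\ne i}\mathbb E\Big[\frac{\mu_{ij}}{w_j}F_i(z)\nu_{lj}^2\Big].$$
Average over $z$, use (11), and bound $\Lambda_i$ twice by $4B/3$. The result is
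$$\mathbb E[\mu_{ij}G_{ij}^2]\le13B^2\theta_j^2\sum_{l\ne i}\mathbb E[\mu_{ij}\nu_{lj}^2].$$
Substituting this into (10) completes the proof. ∎

Interaction can correlate $\mu_{ij}$ with $\nu_{lj}^2$. To control this, let $\tau_{ij}$ be the first time $t$ at which
$$\mu_{ij}^t>b_j:=e^2\sqrt n\,w_j,$$
with $\tau_{ij}=\infty$ if there is no such time. Put $\Gamma_j^t=\sum_i\mu_{ij}^t1\{t<\tau_{ij}\}$.

**Lemma 5.** *If $p_{2j}\ge n^{-2}$, and $\Gamma_j^t\le88nw_j$ for all $t$ almost surely, then*
$$\sum_{i\ne l}\mathbb E[\mu_{ij}\nu_{lj}^2]\le3344\,\frac{nw_j}{h_{2j}}\sum_i\mathbb Ed_{ij}.$$

*Proof.* Drop the index $j$ and write $h=h_{2j}$. By (8), the terms with $\tau_i=\infty$ contribute at most $88nw\cdot30h^{-1}\sum_l\mathbb Ed_l$.

For the other terms, use $\nu_l^2\le\mu_l$. Two finite times $\tau_i,\tau_l$ cannot coincide, because they are positive and only one posterior moves in a round. Moreover, $\mu_i^t\mu_l^t$ is a martingale by Lemma 1(b). Symmetry of the sum and optional stopping give
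$$\sum_{i\ne l}\mathbb E[\mu_i\mu_l1\{\tau_i<\infty\}]\le2\sum_{i\ne l}\mathbb E[\mu_i\mu_l1\{\tau_i<\tau_l\}]=2\sum_i\mathbb E[\mu_i^{\tau_i}\Gamma^{\tau_i}1\{\tau_i<\infty\}].$$
Since $h\le1+2\log n$, on the event $\tau_i<\infty$ we have
$$\psi(\mu_i^{\tau_i},w)\ge\mu_i^{\tau_i}\big(1+\tfrac12\log n\big)\ge\mu_i^{\tau_i}h/4 .$$
The process $\psi(\mu_i^t,w)$ is a nonnegative submartingale. Hence $\mathbb E[\mu_i^{\tau_i}1\{\tau_i<\infty\}]\le4\mathbb Ed_i/h$, and these terms contribute at most $704\,nwh^{-1}\sum_i\mathbb Ed_i$. ∎

### B. Proof of Theorem 1: Converse

Fix an $\epsilon$-private protocol, and let $\kappa\le1/4$ be a sufficiently small absolute constant. It suffices to treat the four terms separately. Only the last one uses (2) for a source other than $\mathbf p$.

*The term $\rho_0$.* This is the classical argument. Take $\theta_j=\kappa\delta_{0,2j}$. For the raw inputs, the second moment of the mixture likelihood ratio is
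$$\mathbb E_{z,\tilde z}\Big(1+\sum_jw_j\theta_j^2z_j\tilde z_j\Big)^n\le\prod_j\cosh(nw_j\theta_j^2)\le\exp\Big(2\kappa^4\sum_jn^2p_{2j}^2\delta_{0,2j}^4\Big)\le e^{2\kappa^4},$$
where $\tilde z$ is an independent copy of $z$. The last step uses $n^2p_x\delta_{0,x}^3\le1/\rho_0$. By data processing, (6) and (7), $\alpha^*\ge\frac\kappa2(\rho_0-1/n)$.

Next, let $\mathbf q_a=(1-a)\mathbf p+a\mathbf e_2$, where $\mathbf e_2$ is the point mass at symbol 2. Its distance from $\mathbf p$ lies in $[a/2,a]$. For $a=1/(4n)$, the laws of the $n$ samples are within $1/4$ in total variation, so $\alpha^*\ge1/(8n)$. Thus $\alpha^*\ge c\rho_0$.

*The term $\rho_2$.* Take $\theta_j=\kappa\delta_{2,2j}$. By (8), $\bar V\le30\kappa^2$. Then (9), (6) and (7) give $\alpha^*\ge\kappa\rho_2/2$.

*The term $\rho_1$.* Let $\mathcal J=\{j:p_{2j}\ge n^{-2}\}$. Take $\theta_j=\kappa\delta_{1,2j}$ for $j\in\mathcal J$, and $\theta_j=0$ otherwise. Raise an alarm and stop the protocol as soon as $\Lambda^t>20$, or $\Gamma_j^t>80nw_j$ for some $j\in\mathcal J$.

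By the maximal inequality for nonnegative martingales, the first kind of alarm has $P$-probability at most $1/20$. For the second kind, Lemma 1(b) shows that
$$Z_j^t=\prod_i\frac{1+\mu_{ij}^t/b_j}{1+w_j/b_j}$$
is a nonnegative martingale with mean one. Since $\log(1+u)\ge u/2$ on $[0,1]$, an alarm at $j$ implies
$$\log Z_j^t\ge\frac{\Gamma_j^t}{2b_j}-\frac{nw_j}{b_j}>\frac{39\sqrt n}{e^2}>5\sqrt n .$$
As $|\mathcal J|\le n^2\le e^{2\sqrt n}$, these alarms have total probability at most $e^{-3}<1/20$.

One round multiplies $\Lambda^t$ by at most $5/3$, and increases $\Gamma_j^t$ by at most $b_j\le8nw_j$. The stopped protocol therefore satisfies the hypotheses of Lemma 4 with $B=34$, and of Lemma 5 for every $j\in\mathcal J$. Stopping does not increase leakage. Since $\theta_j^4\le2\kappa^4h_{2j}/(nLw_j)$, the stopped protocol satisfies
$$\mathbb E(\Lambda-1)^2\le C\sum_{j\in\mathcal J}\theta_j^4\frac{nw_j}{h_{2j}}\sum_i\mathbb Ed_{ij}\le2C\kappa^4 .$$
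For any event of the original transcript, its intersection with the event of no alarm is determined by the stopped transcript. Hence the original protocol satisfies
$$d_{\rm TV}(P,\bar Q)\le\tfrac1{10}+\tfrac12\sqrt{2C}\,\kappa^2<\tfrac13 .$$

It remains to account for the omitted symbols. If $p_x<n^{-2}$, then $\delta_{0,x}\ge1/2$, because $\rho_0\le2$. Such symbols $x\ge2$ thus have total mass at most $2\rho_0$. By (6) and (7), $\alpha^*\ge\kappa(\rho_1/2-2\rho_0)$. Combined with $\alpha^*\ge c\rho_0$, this gives $\alpha^*\ge c\rho_1$.

*The exponential term.* Let $a=e^{-C_1(L+1)}$, with $C_1$ a large absolute constant. If $p_2\ge a$, then $\rho_2\ge a\min\{1,L^{-1/2}\}\ge ae^{-L}$, and we are done.

Otherwise $\mathbf q=\mathbf q_a$ has $q_2\le2a$. Apply Lemma 3 with $\mathbf q$ as the base law and $f_i(x)=p_x/q_x$. This ratio is constant off symbol 2 and takes values in $[0,2]$. Hence $|r_i-1|\le2|\mu_i-q_2|$, where $\mu_i$ is the posterior probability of $X_i=2$ under $\mathbf q$. Lemma 2, with $\nu=0$, and (2) give
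$$V\le\frac{120L}{\log(2e/q_2)}\le\frac{120}{C_1}.$$
For large $C_1$ the two transcript laws are at distance less than $1/3$, so $\alpha^*\ge a/2$. ∎

### C. Proof of Theorem 1: Achievability

Treat $n$ and $L$ as positive real parameters in (3), and put
$$\rho=\rho_0+\rho_1+\rho_2+e^{-L}.$$
Assume for now that $L\ge1$ and $\rho\le1$. We construct a $C\rho$-test that uses at most $202n$ respondents and has total leakage at most $500L$ under every source.

Let $\delta_x=\max_k\delta_{k,x}$ and $\mathcal A=\{x\ge2:\delta_x<1\}$. Since $\sum_{x\ge2}p_x\delta_x\le\rho$,
$$d_{\rm TV}(\mathbf q,\mathbf p)=\sum_x(p_x-q_x)_+\le(p_1-q_1)_++\sum_{x\in\mathcal A}(p_x-q_x)_++\rho .\tag{12}$$
We run two tests on disjoint groups of respondents, one for $\mathcal A$ and one for symbol 1, and reject if either rejects.

Leakage is bounded by the variational formula for mutual information. Suppose the message $Y_t$ is drawn from the kernel $W_t$ by speaker $i_t$, and $R_t$ is any law determined by the public history. Then
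$$I_{\mathbf q}(\text{all samples};\Pi)\le\mathbb E_{\mathbf q}\sum_t\log\frac{W_t(Y_t\mid X_{i_t})}{R_t(Y_t)}.\tag{13}$$

*1) The design on $\mathcal A$.* For $x\in\mathcal A$ put
$$\pi_x=\frac{p_x\delta_x}\rho,\qquad s_x=\min\{1,np_x\delta_x^2\},\qquad\beta_x=\frac{\pi_x}{s_x^2}.$$
On $\mathcal A$ we have $\delta_x^3\ge1/(n^2\rho p_x)$, $\delta_x^4\ge h_x/(nLp_x)$ and $\delta_x^2\ge h_x/L$. It follows that
$$\sum_{x\in\mathcal A}\pi_x\le1,\qquad\beta_x\le1,\qquad h_x\le Ls_x\delta_x^2\le L.\tag{14}$$

Draw independent public variables $U_x$, uniform on $(0,1)$, and set
$$g_x=\min\{1,(\beta_x/U_x)^{2/3}\},\qquad\omega_x=s_xg_x,\qquad\lambda_x=\frac{s_xg_x^2}{\delta_x^2}\le np_x .$$
Let $\mathcal B=\{x\in\mathcal A:g_x\ge\delta_x\}$ and $\Omega=\sum_{x\in\mathcal B}\omega_x^2$. Integration gives $\mathbb Eg_x^2\le4\beta_x$. With (14), we obtain
$$\mathbb E\Omega\le4,\qquad\sum_{x\in\mathcal B}\lambda_xh_x\le L\Omega,\qquad\omega_x\le\min\{1,\lambda_x\}\ \text{ for }x\in\mathcal B.\tag{15}$$

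Draw an independent public $N\sim{\rm Poisson}(2n)$, and question $N$ respondents in turn. A respondent who holds $x\in\mathcal B$ reveals it with probability $a_x=\lambda_x/(2np_x)\le1/2$. In all other cases the respondent posts an erasure. Let $N_x$ be the number of times that $x$ is revealed.

The test rejects without questioning anyone if $N>200n$. It stops and rejects as soon as $\sum_xN_xh_x>400L$. Otherwise, it rejects if
$$Z=\sum_{x\in\mathcal B}\omega_x\frac{(N_x-\lambda_x)^2-N_x}{\lambda_x}\ \ge\ 20.$$

*2) Its leakage.* In (13), let $R_t$ be the law of a message under the null. A revealed symbol $x$ contributes $\log(1/p_x)\le h_x$. By the stopping rule and (14), these contributions total at most $401L$. An erasure contributes at most
$$-\log\Big(1-\sum_{x\in\mathcal B}a_xp_x\Big)\le\frac1n\sum_{x\in\mathcal B}\lambda_x .$$
By (15), and since $h_x\ge1$ and $\mathbb EN=2n$, erasures contribute at most $8L$ in expectation. The leakage is thus at most $409L$ under every $\mathbf q$.

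*3) Its errors.* Couple the test with a run that has neither early rejection rule. Write $q_x=p_x(1+\Delta_x)$. In that run, given $U=(U_x)$, the $N_x$ are independent Poisson variables with means $\lambda_x(1+\Delta_x)$. Therefore
$$m:=\mathbb E[Z\mid U]=\sum_{x\in\mathcal B}\omega_x\lambda_x\Delta_x^2,$$
$${\rm Var}(Z\mid U)=\sum_{x\in\mathcal B}\omega_x^2\big[2(1+\Delta_x)^2+4\lambda_x\Delta_x^2(1+\Delta_x)\big]\le4\Omega+8m+4m^{3/2}.\tag{16}$$
For the inequality, bound the bracket by $4+4\Delta_x^2+4\lambda_x\Delta_x^2+4\lambda_x|\Delta_x|^3$. Then use (15), which gives $\omega_x^2\le\omega_x\lambda_x$ and $\omega_x^2\lambda_x\le\min\{\omega_x\lambda_x,(\omega_x\lambda_x)^{3/2}\}$.

Under the null, $Z$ has mean zero and variance $2\mathbb E\Omega\le8$, so $\Pr(Z\ge20)\le0.02$. By Markov's inequality, each early rejection rule applies with probability at most $0.01$. The type-I error is at most $0.04$.

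Now suppose that $\sum_{x\in\mathcal A}(p_x-q_x)_+\ge2\cdot10^5\rho$. Put $v_x=(-\Delta_x)_+/(1000\,\delta_x)$. Then $v_x\le1/\delta_x$ and $\sum_{x\in\mathcal A}\pi_xv_x\ge200$. The variables
$$T_x=\min\{1,s_x^2g_x^3v_x^2\}\,1\{x\in\mathcal B\}$$
are independent, lie in $[0,1]$, and satisfy $m\ge10^6\sum_xT_x$. We claim that
$$\mathbb ET_x\ge\min\{1,\pi_xv_x\}\qquad\text{whenever }v_x\ge1.\tag{17}$$
Let $y=\max\{1,s_xv_x\}\le1/\delta_x$. On the event $U_x\le\beta_xy$ we have $g_x^3\ge y^{-2}\ge\delta_x^3$. So on this event $x\in\mathcal B$ and $T_x\ge\min\{1,s_x^2v_x^2\}$. If $s_xv_x\le1$, this gives $\mathbb ET_x\ge\beta_xs_x^2v_x^2=\pi_xv_x^2$. If $s_xv_x>1$, it gives $\mathbb ET_x\ge\min\{1,\pi_xv_x/s_x\}$. Both bounds imply (17).

If some $\pi_xv_x\ge1$, then $T_x=1$ almost surely. Otherwise $\sum_x\mathbb ET_x\ge199$, since the symbols with $v_x<1$ contribute at most $1$ to $\sum_x\pi_xv_x$. The variance of $\sum_xT_x$ is at most its mean. In either case, Chebyshev's inequality shows that $m\ge10^6$ with probability at least $0.99$.

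Also, $\Omega\le400$ with probability at least $0.99$. When both events hold, (16) gives $\Pr(Z<20\mid U)\le0.01$. Early rejection only helps, so the type-II error is at most $0.03$.

*4) The test for symbol 1.* Let $\eta=\max\{1-p_1,\rho\}$. We first show that
$$\eta/\rho^2\le n,\qquad(\eta/\rho)^2\log(e/\eta)\le2L.\tag{18}$$
If $\eta=\rho$, these follow from $\rho\ge1/n$, $\rho\ge e^{-L}$ and $L\ge1$. If $\eta=1-p_1>\rho$, then $p_x\le\eta$ for all $x\ge2$, and (3) gives
$$\rho\ge\eta\min\{1,(n^2\rho\eta)^{-1/3}\},\qquad\rho\ge\eta\min\big\{1,\sqrt{\log(e/\eta)/L}\big\}.$$
Neither minimum can equal $1$, so (18) follows.

Ask $n'=\lceil\eta/\rho^2\rceil\le2\eta/\rho^2\le2n$ respondents in turn whether their symbol differs from 1. Stop and reject as soon as the number of positive answers exceeds $n'(1-p_1+10\rho)$. By Chebyshev's inequality, the type-I error is at most $0.01$. Among sources with $p_1-q_1\ge40\rho$, the type-II error is largest in the case of equality. There it is at most $41n'\eta/(30n'\rho)^2<0.05$.

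At most $12n'\eta$ positive answers are ever posted. Using $R_t={\rm Bernoulli}(\eta/2)$ in (13), and then (18), the leakage under every $\mathbf q$ is at most
$$12n'\eta\log(2/\eta)+n'\eta\le52L.$$

*5) Conclusion.* By (12), the two tests together form a $(2\cdot10^5+41)\rho$-test with the stated resources.

Given the actual $n$ and $L=n\epsilon$, apply the construction with the parameters $n/202$ and $L/500$. Assign the roles by a uniformly random public permutation of the respondents. By symmetry and Lemma 1(a), each respondent leaks at most $L/n=\epsilon$.

The rescaling multiplies $\rho_1$ and $\rho_2$ by at most a constant. It multiplies $\rho_0$ by at most $202$, because the right side of the rescaled equation (3), evaluated at $202\rho_0$, is at most $202\rho_0$. Finally, if the rescaled parameters violate $L\ge1$ or $\rho\le1$, the upper bound follows from $\alpha^*\le1$. ∎

### D. Proofs of Corollary 1 and Proposition 1

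For every source, $\sum_xp_x^{2/3}\le M^{1/3}$ and $\sum_xp_xh_x\le\log(eM)$. Hölder's inequality gives
$$\rho_0\le\frac1n+\Big(\frac M{n^2\rho_0}\Big)^{1/3},\qquad\rho_1\le\Big(\frac{M\log(eM)}{nL}\Big)^{1/4},\qquad\rho_2\le\Big(\frac{\log(eM)}L\Big)^{1/2}.$$
The first inequality implies $\rho_0\le2M^{1/4}/\sqrt n$. For the uniform source, each of the three bounds, truncated at $1$, is attained up to a constant. Also $e^{-cL}\le C/\sqrt L$. Solving (4) for $n$ proves part 1.

For part 2, let $\epsilon\to0$ with $L$ converging to a positive limit. Then $n\to\infty$, so $\rho_0,\rho_1\to0$. If $L$ is a fixed multiple of $S^2/\alpha^2$ and $\alpha$ is small, then $L\ge h_M$. In that case $\rho_2=S/\sqrt L$, and $e^{-cL}=o(\alpha)$ as $\alpha\to0$. By (4), a large multiple suffices and a small multiple does not. Fewer respondents cannot do better, since extra respondents may stay silent. ∎

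Under the hypothesis of Proposition 1, $\mu_{ij}\le Kw_j$, and so $\nu_{ij}^2\le2Kw_jd_{ij}$. Take $\theta_j=\kappa\min\{1,(KLp_{2j})^{-1/2}\}$. Then $\bar V\le4\kappa^2$ by (8). Now (9) and the pairing argument of (7) give the claim. ∎

### E. Proof of Theorem 2

Let $a_x=\epsilon/((S+1)\sqrt{h_x})$ be the disclosure probabilities, and let $\bar a=\sum_xp_xa_x$. Since $p_1\sqrt{h_1}\le1$,
$$I(\mathbf p,\mathbf W)\le\sum_xp_xa_x\log\frac1{p_x}+(1-\bar a)\log\frac1{1-\bar a}\le\sum_xp_xa_xh_x\le\epsilon .$$
For $t=\|\mathbf q-\mathbf p\|_1\ge2\alpha$, (1) and Cauchy–Schwarz give
$$D(\mathbf p\mathbf W\|\mathbf q\mathbf W)\ge\sum_x\frac{a_x(p_x-q_x)^2}{2\max\{p_x,q_x\}}\ge\frac{\epsilon t^2}{2(S+1)(S+1+t\sqrt{h_M})}.$$
The right side increases in $t$, which proves the lower bound.

For the upper bound, use the perturbed sources with $n=1$, and drop the index $i$. We first sharpen (8) to
$$\gamma h_{2j}\nu_j^2\le d_j .$$
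If $\mu_j\le1/(2h_{2j})$, this follows from $d_j\ge\nu_j^2/(2\mu_j)$. Otherwise
$$d_j\ge\mu_j\big(h_{2j}-2-\log(4h_{2j})\big)\ge\gamma h_{2j}\nu_j^2,$$
because $(2+\log(4h))/h$ decreases for $h\ge1$.

Take $\theta_j=(2\alpha/S)\sqrt{h_{2j}}$, which is admissible for small $\alpha$. As in (7), every $\mathbf q_z$ is at distance at least $\alpha$ from $\mathbf p$. Moreover, $|r(z)-1|\le2\alpha\sqrt{h_M}/S$ for every $\mathbf W$. So, as $\alpha\to0$, uniformly over feasible $\mathbf W$,
$$\mathbb E_zD(\mathbf p\mathbf W\|\mathbf q_z\mathbf W)=\mathbb E_z\mathbb E[r(z)-1-\log r(z)]\le\big(\tfrac12+o(1)\big)\sum_j\theta_j^2\,\mathbb E\nu_j^2\le\frac{(2+o(1))\,\epsilon\alpha^2}{\gamma S^2}.$$
The infimum over $\mathbf q$ is at most this average. ∎

## VI. ILLUSTRATION OF RESULTS

For the uniform source and small $\alpha$, Corollary 1 gives three regimes, up to constants.

| Regime | Budget per respondent | Respondents needed |
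|---|---|---|
| Low privacy | $\epsilon\ge\log M$ | $\sqrt M/\alpha^2$ |
| Medium privacy | $(\log M)/M\le\epsilon\le\log M$ | $\sqrt{M\log M/\epsilon}\,/\alpha^2$ |
| High privacy | $\epsilon\le(\log M)/M$ | $(\log M)/(\epsilon\alpha^2)$ |

Running the classical test on the raw data leaks order $\sqrt M\log M/\alpha^2$ nats in total. In the medium regime, recruiting more respondents lowers the total leakage in inverse proportion to their number. This continues until $n\asymp M/\alpha^2$. At that point the total reaches order $(\log M)/\alpha^2$, and neither more respondents nor more interaction reduces it further.

As a second example, take the power law $p_x\propto x^{-b}$ on $M$ symbols, with $1<b<3/2$. Let $\alpha$ be small in terms of $M$, and allow constants to depend on $b$. Even without privacy, order $M^{3/2-b}/\alpha^2$ samples are needed. By Proposition 1, perturbative mechanisms with bounded $K$ need a total budget of at least order $M^{2-b}/\alpha^2$. However, $S(\mathbf p)$ is bounded. The optimal total leakage in the high privacy limit is therefore of order $1/\alpha^2$, with no dependence on $M$.

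## VII. DISCUSSION AND CONCLUDING REMARKS

We have determined, up to absolute constants, how well any known source on a finite alphabet can be tested in total variation under a mutual information constraint. Although the converse allows arbitrary interaction, the matching protocol uses interaction only to stop. This early stop is what preserves privacy when the null hypothesis is false.

The results also show what the privacy metric permits. The optimal protocol reveals a few samples exactly and erases the rest. Some exposure of this kind is unavoidable. By Proposition 1, any test of the uniform source with small $\alpha$ and total leakage of order $(\log M)/\alpha^2$ must sometimes raise a posterior probability from $1/M$ to at least $c/\log M$. Applications that cannot accept this need a pointwise constraint as well.

Theorem 1 assumes constant error probability, public randomness and one sample per respondent, and its constants are not optimized. It does not address the joint dependence on the error probability, or the rate for a general null without public randomness.
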